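# The Variational Cost of Non-Normal Diffusion Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Gaussian steps of a diffusion model can be replaced by any noise with the same mean and variance without changing the small-step limit of its samples. We show that the likelihood bound does change, and we determine by how much when the forward process is chosen as well as possible. Let $J$ be the Fisher information of the standardized noise, and let the data take $M$ values. Over all forward processes, Markov or not, the smallest worst-case excess of the negative evidence lower bound over the data entropy is, in the small-step limit, exactly
$$\frac{\sqrt J-1}{\sqrt J+1}\,\log M .$$
This vanishes only for Gaussian noise. On 8-bit data it is 1.37 bits per dimension for Laplace steps and all 8 bits for uniform steps. Fitting the forward process to the data with $r$ bits of parameters only replaces $\log M$ by $\log(M/r)$, up to $O(\log\log M)$. We also determine the order of the excess for multi-sample bounds.

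## 1. Introduction

Diffusion models (Sohl-Dickstein et al., 2015; Ho et al., 2020) are trained and compared through an evidence lower bound (ELBO). With Gaussian steps, one forward process serves every data distribution: given enough steps and capacity, the negative ELBO comes arbitrarily close to the entropy (Kingma et al., 2021; Kong et al., 2023). The same holds for discrete diffusion (Casado Noguerales et al., 2026).

Li (2024) observed that a random walk has the same diffusion limit whatever the law of its standardized increments. He proposed this law as a design parameter and derived training losses from the ELBO for several pairs of forward and generative noise. We ask how good such a bound can become if the forward process is allowed to be anything at all. We answer with a lower bound and a matching construction, for every increment law of finite variance.

The closest earlier results concern a particular forward process. Yang et al. (2024) find a constant overhead per step for a uniform forward process with a moment-matched reverse model. Dasgupta et al. (2026) give obstructions to exact input-affine reversal of a given linear process. In a related model, Jolicoeur-Martineau et al. (2023) find experimentally that Gaussian noise works best. Results about sampling alone, such as Choi & Fan (2025), do not address the ELBO. To our knowledge, no lower bound valid for all forward processes was known.

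## 2. Background

Let the data $y$ have law $\mu$ on a set $\mathcal Y$ of size $M\ge3$. Write $U$ for the uniform law and $H$ for entropy. Logarithms are natural.

Fix a latent dimension $d\geq 1$ and a law $\varphi$ on $\mathbb R$ with mean $0$ and variance $1$. We index time from noise to data, with $h=1/T$ and $t_k=kh$. The generative model is a structured random walk in the sense of Li (2024), followed by a readout:
$$x_0\sim\pi,\qquad x_{k+1}=x_k+b(x_k,t_k)\,h+g(t_k)\sqrt h\,z_k,\qquad y\sim R(\cdot\mid x_T). \tag{1}$$
All coordinates of all the $z_k$ are independent with law $\varphi$. The drift $b$ is learned. Let $P_T^b$ be the law of $x_{0:T}$. As $T\to\infty$, the walk converges to
$$dX_t=b(X_t,t)\,dt+g(t)\,dW_t,\qquad X_0\sim\pi, \tag{2}$$
and the output law converges to $p_b(y):=\mathbb E\,R(y\mid X_1)$, which does not depend on $\varphi$.

A forward process, or *encoder*, is any conditional law $q_T(\cdot\mid y)$ for $x_{0:T}$. The negative ELBO is
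$$\mathcal L_T(y;b)=\mathrm{KL}\big(q_T(\cdot\mid y)\,\|\,P^b_T\big)-\mathbb E_{q_T}\log R(y\mid x_T)=-\mathbb E_{q_T}\log w. \tag{3}$$
Here $w=R(y\mid x_T)\,dP_T^b/dq_T$ is the importance weight, formed from the absolutely continuous part of $P_T^b$.

The Fisher information of $\varphi$ is $J=4\|f'\|_2^2$ if $\varphi$ has a density $f^2$ with $0\le f\in H^1(\mathbb R)$. Otherwise $J=\infty$. By the Cramér–Rao inequality $J\ge1$, with equality only for the Gaussian. Put
$$c_J=\frac{\sqrt J-1}{\sqrt J+1},\qquad c_\infty=1 .$$

It is classical that $J$ governs how well small translates can be distinguished (Shepp, 1965; Le Cam, 1970). It is also known that a chain can be statistically different from its diffusion limit (Wang, 2002; see also Konakov et al., 2014). Our arguments build on both ideas.

## 3. Limits of Variational Bounds for Non-Normal Random Walks

### 3.1 Designs and Their Excess

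We separate the drift from the choices made before training. Let $\mathcal B_K$ be the class of drifts with Lipschitz and growth constant $K$. Appendix B.1 defines it and gives the mild conditions on $g$ and $R$.

**Definition 1 (Design and Excess).** A *design* is a tuple $\mathsf D=(\pi,g,R,(q_T)_{T\ge1})$. Its *excess* on $\mu$ is
$$\Gamma(\mathsf D,\mu)=\inf_{K}\ \limsup_{T\to\infty}\ \inf_{b\in\mathcal B_K}\ \mathbb E_{y\sim\mu}\,\mathcal L_T(y;b)-H(\mu)\ \ge 0.$$

Thus the drift is trained with full knowledge of $\mu$, afresh for each $T$, and with an arbitrarily large Lipschitz constant. The encoders need not be Markov, tractable, convergent, or related to $\varphi$. As usual, they see the data point $y$ but not the law $\mu$. Section 3.4 relaxes this last restriction.

### 3.2 A Two-Drift Inequality

The lower bounds come from a limit on how well one encoder can serve two drifts.

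**Theorem 3.1 (Two-Drift Inequality).** *Let $1<j<J$ and $\lambda=1/(1+\sqrt j)$. Suppose that $b_T\to b$ and $b_T'\to b'$ locally uniformly in $\mathcal B_K$, along some sequence $T\to\infty$. Set $b''=b+\sqrt j\,(b'-b)$. Then for every design and every $y$,*
$$\liminf_T\big[\lambda\,\mathcal L_T(y;b_T)+(1-\lambda)\,\mathcal L_T(y;b'_T)\big]\ \ge\ (1-\lambda)\log\frac1{p_b(y)}+\lambda\log\frac1{p_{b''}(y)} .$$

The weights $\lambda$ and $1-\lambda$ are exchanged between the two sides, and their difference is $c_j$. This gives a bound for every labelled data distribution.

**Corollary 3.2 (Labelled Data).** *Let $\theta$ be a label taking finitely many values. Let $\mu_\theta$ be the law of $y$ given $\theta$, and let $\mu$ be the law of $y$. Every design satisfies*
$$\max\big\{\Gamma(\mathsf D,\mu),\ \mathbb E_\theta\,\Gamma(\mathsf D,\mu_\theta)\big\}\ \ge\ c_J\,I(\theta;y).$$

For example, a conditional and an unconditional model share one forward process in classifier-free guidance (Ho & Salimans, 2022). With non-normal steps and an informative label, their bounds cannot both be tight.

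### 3.3 The Minimax Excess

**Theorem 3.3 (Variational Cost).** *For every $\varphi$, $d$ and $M$,*
$$\inf_{\mathsf D}\ \sup_\mu\ \Gamma(\mathsf D,\mu)=c_J\log M .$$

The lower bound is Corollary 3.2 with $\theta=y\sim U$.

The construction has the following informal explanation. The location score $-2f'/f$ is the sum of $z$ and an orthogonal part of variance $J-1$. The orthogonal part has no effect on the limit (2), but it carries information about the drift. An encoder therefore chooses two velocities at each step: the velocity $u$ at which the path moves, and the velocity $v$ indicated by the shape of its increments. Against a model drift $\beta$, Lemma A.3 realizes this choice at cost
$$\tfrac h2\big[\,|u-\beta|^2+(J-1)\,|v-\beta|^2\big]+o(h). \tag{4}$$
The velocity $v$ is a guess at the trained drift, made from a single data point. An optimal guess lies a fraction $1/(1+\sqrt J)$ of the way from the drift for uniform data to the drift towards $y$.

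### 3.4 Learned and Multi-Sample Encoders

One may try to avoid the cost by fitting the encoder to the data. We let the entire design, including prior, schedule and readout, depend on $\mu$ through $r$ bits. Define
$$V_r=\inf_{\mathsf D_1,\dots,\mathsf D_{2^r}}\ \sup_\mu\ \min_i\ \Gamma(\mathsf D_i,\mu).$$

**Theorem 3.4 (Learned Designs).** *For integers $1\le r\le M$,*
$$c_J\log\frac Mr-2\log\log M-4\ \le\ V_r\ \le\ c_J\log\frac Mr+3 .$$

For images, $M$ is exponential in the number of pixels. So for non-normal noise, a learned design of polynomial size removes a vanishing fraction of the worst-case excess.

One may also tighten the bound by sampling. An *$N$-sample design* has $N$ encoders and draws one path independently from each. Its loss is $-\mathbb E\log\big(\frac1N\sum_i w_i\big)$ in place of (3). Equal encoders give the importance-weighted bound of Burda et al. (2016). Let $V^{(N)}$ be the minimax excess over $N$-sample designs.

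**Theorem 3.5 (Multi-Sample Bounds).** *For every $N\ge1$,*
$$\frac{c_J\log M}{4N}-3\log N-2\ \le\ V^{(N)}\ \le\ \frac{\log M}{N}+2\log N+\log\log M+3 .$$

For fixed non-normal noise, the excess is therefore $\Theta(N^{-1}\log M)$ whenever $N=o(\log M/\log\log M)$.

## 4. Consequences for Non-Normal Diffusion Models

Table 1 evaluates Theorem 3.3 for common noise laws.

| Generative noise | $J$ | $c_J$ | Bits per dimension |
|---|---|---|---|
| Gaussian | $1$ | $0$ | 0 |
| Logistic | $\pi^2/9$ | $(\pi-3)/(\pi+3)$ | 0.18 |
| Student $t_5$ | $5/4$ | $9-4\sqrt5$ | 0.45 |
| Laplace | $2$ | $3-2\sqrt2$ | 1.37 |
| Uniform, Rademacher | $\infty$ | $1$ | 8 |

*Table 1. Minimax excess on 8-bit data.*

### 4.1 Gaussian Steps

The second term of (4) vanishes and we recover the usual tight bound. No other increment law has a single forward process that is arbitrarily close to tight for all data.

### 4.2 Laplace Steps

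Li (2024) pairs Laplace generative steps with Laplace or uniform encoder steps. Our lower bound applies to both choices.

Unit-variance Laplace laws at distance $\delta$ have KL divergence $e^{-\sqrt2|\delta|}-1+\sqrt2|\delta|=\delta^2+O(|\delta|^3)$. So a translated Laplace encoder is the case $v=u$ of (4), and it doubles the Gaussian diffusion loss. In the design of Appendix B.3, its optimal negative ELBO approaches $2H(\mu)$, a worst-case excess of 8 bits per dimension. Our encoder lowers this to $1.37$, and no encoder does better.

For $32\times32\times3$ images, Theorem 3.4 leaves more than $1.35$ bits per dimension even with $2^{40}$ learned bits.

### 4.3 Uniform and Discrete Steps

Here the minimax excess is $\log M$, the same as for a model that ignores the data and outputs $U$. Yet the invariance principle shows that these walks can approximate any $\mu$ arbitrarily well. The loss belongs to the variational bound, not to the model class.

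## 5. Conclusion and Limitations

The increment law is irrelevant to the limiting samples, but it determines the best achievable likelihood bound through the single number $c_J$.

Theorems 3.3–3.5 are worst-case statements. They do not contradict a good score on one dataset, and they do not concern likelihoods computed from the probability flow ODE. We let $T\to\infty$ before the Lipschitz constant of the drift grows, and we do not treat learned state-dependent variances. The constants in Theorem 3.5 do not match.

## A. Derivations

When $J<\infty$ we use these standard facts about $f\in H^1(\mathbb R)$:

- $f$ is continuous, and $f'=0$ almost everywhere on $\{f=0\}$.
- $f(\cdot-\delta)=f-\delta f'+o(\delta)$ in $L^2$.
- Writing $\xi$ for the variable, $\langle f,f'\rangle=\langle f,\xi f\rangle=0$, $\|\xi f\|_2=1$ and $\langle f',\xi f\rangle=-\frac12$.

### A.1 Geometric Mean of a Noise and Its Translate

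Fix $0<\lambda<1$ and $0<j<J$. For $\delta\in\mathbb R^d$, let $\Phi_\delta$ be the law of $z_0+\delta$. Let $\zeta_\delta=(d\Phi_0)^\lambda(d\Phi_\delta)^{1-\lambda}$, defined through any dominating measure.

**Lemma A.1.** *There is $\delta_0>0$ such that $\zeta_\delta(\mathbb R^d)\le\exp\big(-\tfrac12j\lambda(1-\lambda)|\delta|^2\big)$ for $|\delta|\le\delta_0$.*

*Proof.* Both sides factor over coordinates, so take $d=1$. Put $\epsilon(\delta)=1-\zeta_\delta(\mathbb R)$. For $\alpha,\beta\ge0$ write
$$\lambda\alpha^2+(1-\lambda)\beta^2-\alpha^{2\lambda}\beta^{2-2\lambda}=\psi(\alpha,\beta)\,(\alpha-\beta)^2 .$$
Away from the origin, $\psi$ is continuous, positive and homogeneous of degree zero, with $\psi(\alpha,\alpha)=2\lambda(1-\lambda)$. So it lies between two positive constants. Integrating this identity at the square roots of the two densities gives $\epsilon(\delta)$.

If $J<\infty$, the facts above and dominated convergence give
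$$\epsilon(\delta)/\delta^2\to2\lambda(1-\lambda)\|f'\|_2^2=\tfrac12J\lambda(1-\lambda).$$

If $J=\infty$, we claim that $\epsilon(\delta)/\delta^2\to\infty$. Otherwise the Hellinger distance between $\Phi_0$ and $\Phi_\delta$ is $O(|\delta|)$ along some sequence $\delta\to0$, and so is the total variation distance. The distributional derivative of $\varphi$ is then a finite measure, so $\varphi$ has a density $f^2$. The difference quotients of $f$ are bounded in $L^2$ along the same sequence. Hence $f\in H^1$, a contradiction.

In both cases the lemma follows from $1-\epsilon\le e^{-\epsilon}$. ∎

**Lemma A.2.** *There are probability laws $\Psi_\delta$ and numbers $\kappa(\delta)\ge0$ with $\zeta_\delta\le e^{-\kappa(\delta)}\Psi_\delta$ for all $\delta$, such that:*

1. *For $|\delta|\le\delta_0$, we have $\kappa(\delta)=\frac12j\lambda(1-\lambda)|\delta|^2$, and $|\xi|^2$ is uniformly integrable under these $\Psi_\delta$.*
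2. *As $\delta\to0$, the mean of $\Psi_\delta$ is $(1-\lambda)\delta+o(|\delta|)$, and its second moment matrix tends to the identity.*

*Proof.* Let $\bar\Phi_\delta=\lambda\Phi_0+(1-\lambda)\Phi_\delta$. By the arithmetic–geometric mean inequality, $\zeta_\delta\le\bar\Phi_\delta$. For $|\delta|>\delta_0$ take $\kappa=0$ and $\Psi_\delta=\bar\Phi_\delta$.

For $|\delta|\le\delta_0$, Lemma A.1 shows that some convex combination of $\zeta_\delta$ and $\bar\Phi_\delta$ has mass exactly $e^{-\kappa(\delta)}$. Call it $e^{-\kappa(\delta)}\Psi_\delta$. The remainder $\varrho_\delta=\bar\Phi_\delta-e^{-\kappa(\delta)}\Psi_\delta$ satisfies $0\le\varrho_\delta\le\bar\Phi_\delta$ and has mass $O(|\delta|^2)$.

Now $|\xi|^2$ is uniformly integrable under the $\bar\Phi_\delta$ with $|\delta|\le\delta_0$. Hence the same holds under $\Psi_\delta$, and $\int|\xi|^2d\varrho_\delta\to0$. By Cauchy–Schwarz, $\int|\xi|\,d\varrho_\delta=o(|\delta|)$. The stated moments now follow from those of $\bar\Phi_\delta$. ∎

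### A.2 KL Divergence Between a Tilted Noise and a Translate

**Lemma A.3.** *Let $J<\infty$ and $B>0$. For small $h$ there are densities $Q_h^{u,v}$ on $\mathbb R$ such that, uniformly in $u,v,\beta\in[-B,B]$:*

1. *$Q_h^{u,v}\le Cf^2$ for a constant $C$. Its mean is $\sqrt h\,u+o(\sqrt h)$ and its second moment is $1+o(1)$.*
2. *$\mathrm{KL}\big(Q_h^{u,v}\,\|\,f^2(\cdot-\sqrt h\beta)\big)=\frac h2\big[(u-\beta)^2+(J-1)(v-\beta)^2\big]+o(h)$.*

*Proof.* Let $\eta=\sqrt h$ and $\omega(\xi)=\int_{\xi-B\eta}^{\xi+B\eta}|f'|$. Then $\omega\to0$ pointwise and $\omega/\eta\to2B|f'|$ in $L^2$. Define
$$E=\{\xi:\ f(\xi)>0,\ \ \omega(\xi)\le f(\xi)/2,\ \ 2B\eta|\xi|\le1\}.$$
Every point with $f>0$ lies in $E$ for small $h$. Therefore
$$\int_{E^c}f^2\le4\int_{E^c\cap\{f>0\}}\big(\omega^2+B^2\eta^2\xi^2f^2\big)=o(h). \tag{5}$$

Set
$$s(\xi)=\mathbf 1_E(\xi)\,f(\xi-\eta v)\,\big(1+\tfrac12\eta(u-v)\xi\big),\qquad Q=Q_h^{u,v}=s^2/\|s\|_2^2 .$$
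On $E$, every translate $f_\beta:=f(\cdot-\eta\beta)$ with $|\beta|\le B$ satisfies $|f_\beta-f|\le\omega\le f/2$. So $0\le s\le\frac94f$ and $s\le\frac92f_\beta$ everywhere.

By (5), the $L^2$ expansion of translates, and dominated convergence,
$$s=f+\eta\big(-vf'+\tfrac12(u-v)\xi f\big)+o(\eta)\quad\text{in }L^2, \tag{6}$$
uniformly in $u,v$. The first-order term is orthogonal to $f$. Hence $\|s\|_2=1+o(\eta)$, and $\sqrt Q$ also satisfies (6).

Since $Q\le Cf^2$, it follows that $\xi\sqrt Q\to\xi f$ in $L^2$. This gives the second moment. The mean is
$$\big\langle\sqrt Q-f,\ \xi(\sqrt Q+f)\big\rangle=\eta\,\big\langle-vf'+\tfrac12(u-v)\xi f,\ 2\xi f\big\rangle+o(\eta)=\eta u+o(\eta).$$

For the divergence, write $\alpha^2\log\alpha^2-\alpha^2+1=\tilde\psi(\alpha)(\alpha-1)^2$. The function $\tilde\psi$ is continuous on $[0,\infty)$ and $\tilde\psi(1)=2$. Then
$$\mathrm{KL}(Q\,\|\,f_\beta^2)=\int_{\{f_\beta>0\}}\tilde\psi\big(\sqrt Q/f_\beta\big)\,\big(\sqrt Q-f_\beta\big)^2 .$$
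The ratio $\sqrt Q/f_\beta$ is bounded. At each point where $f>0$ it tends to $1$, uniformly in the parameters. By (6), the divergence divided by $h$ therefore converges uniformly to
$$2\big\|-(v-\beta)f'+\tfrac12(u-v)\xi f\big\|_2^2=\tfrac12\big[J(v-\beta)^2+2(v-\beta)(u-v)+(u-v)^2\big].$$
This equals the claimed expression. ∎

## B. Proofs

### B.1 Regularity Conditions

**Assumption 1 (Drifts).** $\mathcal B_K$ consists of the maps $b:\mathbb R^d\times[0,1]\to\mathbb R^d$ with
$$|b(0,t)|\le K,\qquad|b(x,t)-b(x',t')|\le K|x-x'|+K(1+|x|)\,|t-t'| .$$
By Arzelà–Ascoli, $\mathcal B_K$ is compact under locally uniform convergence.

**Assumption 2 (Schedule and Readout).** The function $g$ is continuous and positive on $[0,1]$. Each $R(y\mid\cdot)$ is Borel and continuous Lebesgue-almost everywhere. This covers rounding and softmax readouts.

We use two published results.

**Diffusion approximation** (Stroock & Varadhan, 1979, Theorem 11.2.3, with time adjoined as a coordinate). Consider Markov chains started from $\pi$, and let $b\in\mathcal B_K$. Suppose that the increment $\Delta$ from $(x,t)$ satisfies, uniformly on compact sets and for every $\varepsilon>0$,
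$$h^{-1}\mathbb E\Delta\to b(x,t),\qquad h^{-1}\mathbb E\Delta\Delta^{\!\top}\to g(t)^2I,\qquad h^{-1}\mathbb E\big[|\Delta|^2;\,|\Delta|>\varepsilon\big]\to0 .$$
Then the interpolated chains converge weakly in $C([0,1];\mathbb R^d)$ to (2).

**Girsanov's theorem under linear growth** (Karatzas & Shreve, 1991, Theorem 3.5.1 and Corollary 3.5.16). For drifts in $\bigcup_K\mathcal B_K$, the laws of (2) are mutually equivalent, with the usual exponential densities. Comparison with the zero drift shows that $X_1$ has a Lebesgue density.

All the lower bounds are trivial when $J=1$. In proving them we fix $1<j<J$ and $\lambda=1/(1+\sqrt j)$, and let $j\uparrow J$ at the end. We will use
$$(1-\lambda)^2=j\lambda^2,\qquad1-2\lambda=c_j. \tag{7}$$

### B.2 The Two-Drift Inequality

**Lemma B.1.** *In the setting of Theorem 3.1, let*
$$Z_T(y)=\int R(y\mid x_T)\,\big(dP_T^{b_T}\big)^{\lambda}\big(dP_T^{b_T'}\big)^{1-\lambda}.$$
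*Then $\limsup_TZ_T(y)\le p_b(y)^{1-\lambda}\,p_{b''}(y)^{\lambda}$.*

*Proof.* Write step $k$ as $b_Th+g\sqrt h\,\xi$. Under the first chain, $\xi\sim\Phi_0$. Under the second, $\xi\sim\Phi_{\delta_k}$ with
$$\delta_k=\sqrt h\,(b_T'-b_T)(x_k,t_k)/g(t_k).$$
The geometric mean of the two path laws is the product of the geometric means of their kernels. So Lemma A.2 gives
$$Z_T(y)\le\tilde{\mathbb E}\Big[R(y\mid x_T)\exp\Big(-\sum_k\kappa(\delta_k)\Big)\Big],$$
where $\tilde{\mathbb E}$ refers to the chain that draws $\xi\sim\Psi_{\delta_k}$.

By Lemma A.2 and diffusion approximation, this chain converges to the solution $X$ of (2) with drift $\bar b=\lambda b+(1-\lambda)b'$. Define
$$A=\int_0^1\frac{|b'-b|^2}{g^2}(X_t,t)\,dt,\qquad G=\int_0^1\frac{b'-b}{g}(X_t,t)\cdot dW_t .$$
Along uniformly convergent paths, $\sum_k\kappa(\delta_k)\to\frac12j\lambda(1-\lambda)A$. Also $R(y\mid\cdot)$ is almost surely continuous at $X_1$. Skorokhod representation and bounded convergence yield
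$$\limsup_TZ_T(y)\le\mathbb E\big[R(y\mid X_1)\,e^{-j\lambda(1-\lambda)A/2}\big]. \tag{8}$$

The diffusion with drift $\bar b+s(b'-b)$ has density $\mathcal E_s=\exp(sG-s^2A/2)$ with respect to the law of $X$. The drifts $b$ and $b''$ correspond to $s_0=-(1-\lambda)$ and $s_1=j\lambda$. By (7),
$$(1-\lambda)s_0+\lambda s_1=0,\qquad(1-\lambda)s_0^2+\lambda s_1^2=j\lambda(1-\lambda).$$
So the right side of (8) equals $\mathbb E\big[(R\,\mathcal E_{s_0})^{1-\lambda}(R\,\mathcal E_{s_1})^{\lambda}\big]$. Hölder's inequality finishes the proof. ∎

*Proof of Theorem 3.1.* Let $w,w'$ be the weights of one path from $q_T(\cdot\mid y)$ under the two drifts. The encoder density cancels in their geometric mean, so
$$\mathbb E_{q_T}\big[w^\lambda(w')^{1-\lambda}\big]\le Z_T(y). \tag{9}$$
By (3) and Jensen's inequality, $\lambda\mathcal L_T(y;b_T)+(1-\lambda)\mathcal L_T(y;b_T')\ge-\log Z_T(y)$. This step is the variational formula for Rényi divergence (van Erven & Harremoës, 2014). Now apply Lemma B.1. ∎

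**Lemma B.2.** *Fix a design, $\varepsilon>0$, and finitely many data laws with finite excess. There are functions $L_\mu:\mathcal Y\to[0,\infty]$ and probability vectors $p_\mu,p_{\mu,\mu'}$ such that, for all these laws $\mu,\mu'$ and all $y$,*
$$\mathbb E_\mu L_\mu\le H(\mu)+\Gamma(\mathsf D,\mu)+\varepsilon,$$
$$\lambda L_\mu(y)+(1-\lambda)L_{\mu'}(y)\ge(1-\lambda)\log\frac1{p_\mu(y)}+\lambda\log\frac1{p_{\mu,\mu'}(y)}. \tag{10}$$

*Proof.* Choose one $K$ that is $\varepsilon$-optimal in Definition 1 for all the laws. For each $T$, choose drifts $b_{\mu,T}\in\mathcal B_K$ within $1/T$ of optimal. Pass to a subsequence along which all these drifts converge and all the losses $\mathcal L_T(y;b_{\mu,T})$ converge in $[0,\infty]$. Call the limiting losses $L_\mu(y)$, and apply Theorem 3.1 to each pair. ∎

*Proof of Corollary 3.2.* We may assume that all the excesses are finite. Take $\mu'=\mu_\theta$ in (10) and average over $(\theta,y)$. By Gibbs' inequality, the right side is at least $(1-\lambda)H(y)+\lambda H(y\mid\theta)$. The left side is at most
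$$\lambda H(y)+(1-\lambda)H(y\mid\theta)+\lambda\Gamma(\mathsf D,\mu)+(1-\lambda)\,\mathbb E_\theta\Gamma(\mathsf D,\mu_\theta)+\varepsilon .$$
So the weighted average of the two excesses is at least $c_jI(\theta;y)-\varepsilon$. ∎

### B.3 Main Result

*Proof of Theorem 3.3.* Only the upper bound remains. If $J=\infty$, take $R(y\mid x)=1/M$, $q_T=P_T^0$ and $b=0$. The loss is then $\log M$. From now on let $J<\infty$ and $\alpha=1/(1+\sqrt J)$.

**The design.** Choose points $a_y\in\mathbb R^d$ at mutual distance at least $\Lambda$, and let $B=\max_y|a_y|$. Let $\pi$ be the point mass at $0$, let $g=1$, and take $R(y\mid x)\propto e^{-|x-a_y|^2/2}$.

We use the observation process $X_t=ta_y+W_t$ of stochastic localization (El Alaoui & Montanari, 2022). If $y\sim\nu$, the posterior given $X_t=x$ and its mean are
$$\nu_{x,t}(y)\propto\nu(y)\,e^{\langle a_y,x\rangle-t|a_y|^2/2},\qquad m_\nu(x,t)=\sum_y\nu_{x,t}(y)\,a_y .$$
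The function $m_\nu$ is bounded and Lipschitz, because its derivatives are covariances of bounded variables. Define
$$v_y=m_U+\alpha\,(a_y-m_U),\qquad b_\mu=m_U+J^{-1/2}(m_\mu-m_U).$$
Both have norm at most $B$.

The encoder starts at $0$. It draws the coordinates of $(x_{k+1}-x_k)/\sqrt h$ independently from $Q_h^{u,v}$, where $u$ and $v$ are the corresponding coordinates of $a_y$ and $v_y(x_k,t_k)$. It does not depend on $\mu$.

**The limiting loss.** By Lemma A.3(1) and diffusion approximation, the encoder's path converges to $X$. The same moment estimates bound $\mathbb E|x_T|^2$ uniformly in $T$. Since $-\log R(y\mid x)$ is continuous and grows at most linearly, its expectation converges.

The chain rule for KL divergence and Lemma A.3(2) now give, for every Lipschitz $b$ with $|b|\le B$,
$$\lim_T\mathcal L_T(y;b)=\frac12\,\mathbb E\int_0^1\Big(|a_y-b|^2+(J-1)|v_y-b|^2\Big)(X_t,t)\,dt-\mathbb E\log R(y\mid X_1). \tag{11}$$
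Using $\log(1+\sum_i s_i)\le\sum_i\sqrt{s_i}$ and the Gaussian moment generating function, the readout term is at most $Me^{-\Lambda^2/8}$.

**Evaluation.** Take $b=b_\mu$ and $y\sim\mu$. Put $e=a_y-m_\mu$ and $e'=m_\mu-m_U$, evaluated at $(X_t,t)$. They are orthogonal in $L^2$, since $\mathbb E[e\mid X_t]=0$. We have
$$a_y-b_\mu=e+(1-J^{-1/2})e',\qquad v_y-b_\mu=\alpha e+(\alpha-J^{-1/2})e' .$$
Direct calculation gives
$$(J-1)\alpha^2=c_J,\qquad(1-J^{-1/2})^2+(J-1)(\alpha-J^{-1/2})^2=c_J .$$
So the integrand of (11) has expectation
$$(1+c_J)\,\mathbb E|e|^2+c_J\,\mathbb E|e'|^2=\mathbb E|a_y-m_\mu|^2+c_J\,\mathbb E|a_y-m_U|^2 .$$

Fix $y$ and a law $\nu$ with $\nu(y)>0$. As in Duncan (1970), Itô's formula gives
$$d\log\nu_{X_t,t}(y)=(a_y-m_\nu)\cdot dW_t+\tfrac12|a_y-m_\nu|^2\,dt.$$
Hence
$$\frac12\,\mathbb E\int_0^1|a_y-m_\nu|^2\,dt=\mathbb E\log\frac{\nu_{X_1,1}(y)}{\nu(y)}\le\log\frac1{\nu(y)} .$$
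Apply this with $\nu=\mu$ and with $\nu=U$. For every $\mu$ we obtain
$$\lim_T\mathbb E_\mu\mathcal L_T(y;b_\mu)\le H(\mu)+c_J\log M+Me^{-\Lambda^2/8}.$$
Let $\Lambda\to\infty$. ∎

### B.4 Learned Designs

*Proof of Theorem 3.4.* **Lower bound.** We first record an inequality for probability vectors $\sigma,p$ and any measure $0\le\tilde\sigma\le\sigma$:
$$\sum_y\tilde\sigma(y)\log\frac1{p(y)}\ge H(\sigma)-\big(1-\tilde\sigma(\mathcal Y)\big)\log M-\log2. \tag{12}$$
Indeed, $H(\sigma)\le\sum_y\sigma\log\frac2{p+U}$. Drop $U$ from the denominator on the part $\tilde\sigma$, and drop $p$ on the part $\sigma-\tilde\sigma$.

Let $n=\lceil r\log^2M\rceil$. If $n>M$ the claimed bound is negative, so assume $n\le M$. Draw $S=(S_1,\dots,S_n)$ independently from $U$. Let $\sigma_S$ be the empirical law, and set
$$\mu_S=\lambda U+(1-\lambda)\sigma_S .$$
Then
$$H(\mu_S)\le\lambda\log M+(1-\lambda)\log n+\log2,\qquad\mathbb EH(\sigma_S)\ge-\log\mathbb E\sum_y\sigma_S(y)^2\ge\log\frac n2. \tag{13}$$

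Fix a list of $2^r$ designs with worst-case excess $\gamma<\infty$. Let $\iota=\iota(S)$ index a best design for $\mu_S$. Put $\nu=\mathbb E[\sigma_S\mid\iota]$ and $\tau=\mathbb E\,\mathrm{TV}(\nu,U)$. By Pinsker's inequality, convexity, and independence of the $S_i$,
$$2\tau^2\le\mathbb E\,\mathrm{KL}(\nu\|U)\le\frac1n\sum_iI(S_i;\iota)\le\frac{r\log2}n .$$
So $\tau\log M\le0.6$.

Apply Lemma B.2 to each design and the laws assigned to it. Abbreviate the results by $L_S$, $p_S$ and $p_{S,S'}$. Let $S'$ be a conditionally independent copy of $S$ given $\iota$, so that $S$ and $S'$ use the same design. Define $\tilde\sigma=\sigma_{S'}\min(1,U/\nu)$ pointwise. Then
$$\tilde\sigma\le\sigma_{S'},\qquad\mathbb E[\tilde\sigma\mid S]=\min(\nu,U)\le U,\qquad\mathbb E\,\tilde\sigma(\mathcal Y)=1-\tau .$$
Since the losses are nonnegative,
$$\begin{aligned}\mathbb EH(\mu_S)+\gamma+\varepsilon&\ge\mathbb E\sum_y\big[\lambda UL_S+(1-\lambda)\sigma_{S'}L_{S'}\big]\\&\ge\mathbb E\sum_y\tilde\sigma\,\big[\lambda L_S+(1-\lambda)L_{S'}\big]\\&\ge(1-\lambda)\,\mathbb E\sum_y\min(\nu,U)\log\frac1{p_S}+\lambda\,\mathbb E\sum_y\tilde\sigma\log\frac1{p_{S,S'}}\\&\ge(1-\lambda)\log M+\lambda\,\mathbb EH(\sigma_{S'})-\tau\log M-\log2 .\end{aligned}$$
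The last two steps use (10) and (12).

By (13), $\gamma+\varepsilon\ge c_j\log(M/n)-3\log2-0.6$. The bound follows from $n\le2r\log^2M$ and $4\log2+0.6<4$.

**Upper bound.** Now let $n=\max(1,\lfloor r/2\rfloor)\ge r/3$. Split $\mathcal Y$ into $n$ nonempty blocks $\mathcal Y_i$, each of size at most $\lceil M/n\rceil\le6M/r$. Write $i(y)$ for the block containing $y$.

The positive integers $k_i=\lfloor n\mu(\mathcal Y_i)\rfloor+1$ sum to at most $2n$. So $\nu_i=k_i/\sum_lk_l$ satisfies $\nu_i\ge\mu(\mathcal Y_i)/2$. There are at most $\binom{2n}n\le4^n$ possible vectors $\nu$, and only one if $n=1$. In either case there are at most $2^r$. We give one design for each.

If $J=\infty$, take $R(y\mid x)=\nu_{i(y)}/|\mathcal Y_{i(y)}|$, $q_T=P_T^0$ and $b=0$.

If $J<\infty$, keep $a_y$ and $B$ from Appendix B.3 and choose centres $o_i$ at mutual distance more than $4\Lambda'$.

- The prior puts mass $\nu_i$ at $o_i$.
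- The encoder is that of Appendix B.3 for the alphabet $\mathcal Y_{i(y)}$, translated to start at $o_{i(y)}$.
- The readout is $R(y\mid x)\propto e^{-|x-o_{i(y)}-a_y|^2/2}$.

Let $b^i$ be the drift of Appendix B.3 for $\mu(\cdot\mid\mathcal Y_i)$, or zero if the block has no mass. Use the drift $\sum_i\chi(x-o_i)\,b^i(x-o_i,t)$. Here $\chi$ is a Lipschitz cutoff with values in $[0,1]$, equal to $1$ within radius $\Lambda'$ and to $0$ beyond radius $2\Lambda'$.

Formula (11) holds with the additional initial term $\log(1/\nu_{i(y)})$. Its integrand is bounded independently of $\Lambda'$ and $\mu$, so the effect of the cutoff vanishes uniformly as $\Lambda'\to\infty$. For large $\Lambda'$ the points $o_{i(y)}+a_y$ are $\Lambda$-separated, so the readout term obeys the same bound as before. Then let $\Lambda\to\infty$.

In both cases the chain rule for entropy gives
$$V_r\le\log2+c_J\log(6M/r)\le c_J\log(M/r)+3. \qquad∎$$

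### B.5 Multi-Sample Bounds

*Proof of Theorem 3.5.* **Lower bound.** Let $n=2N-1$ and $\ell=\lfloor M^{1/n}\rfloor\ge M^{1/n}/2$. Identify a subset of $\mathcal Y$ with the words of length $n$ on $\ell$ letters, and draw $y$ uniformly from it. For $0\le s\le n$, let $\mu_{s,y}$ be uniform on the words that share their first $s$ letters with $y$. Its entropy is $H_s=(n-s)\log\ell$.

Fix a design with finite worst-case excess. As in Lemma B.2, choose nearly optimal drifts for these finitely many laws that converge along a subsequence. Let $w_{i,s}$ be the weight of the $i$th path under the drift for $\mu_{s,y}$. Put $e_{i,s}=-\log w_{i,s}-H_s$.

Take $s\le s'$ and apply (9) and Lemma B.1 to the two corresponding drifts. The drift $b$ depends only on the first $s$ letters of $y$, and $b''$ only on the first $s'$. Hence $\mathbb E\,p_b(y)\le e^{-H_s}$ and $\mathbb E\,p_{b''}(y)\le e^{-H_{s'}}$. By Hölder's inequality and (7),
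$$\limsup_T\ \mathbb E\,e^{-\lambda e_{i,s}-(1-\lambda)e_{i,s'}}\le\ell^{-c_j(s'-s)} .$$
Define
$$\Xi=\log\sum_{i=1}^N\sum_{s\le s'}\ell^{\,c_j(s'-s)}e^{-\lambda e_{i,s}-(1-\lambda)e_{i,s'}} .$$
The sum has at most $3N^3$ terms, so Jensen's inequality gives $\limsup_T\mathbb E\,\Xi\le\log(3N^3)$.

Let $F_s=\Xi+\min_ie_{i,s}$. The terms with $s=s'$ show that $F_s\ge0$. If $s<s'$ have the same minimizing index, then $\lambda F_s+(1-\lambda)F_{s'}\ge c_j\log\ell$.

Group the $2N$ levels by minimizing index, and sum this inequality over consecutive pairs within each group. There are at least $N$ such pairs, and each $F_s$ receives total weight at most $1$. Thus
$$\frac1{2N}\sum_s\min_ie_{i,s}\ge\frac{c_j}2\log\ell-\Xi .$$
Finally, $-\log\big(\frac1N\sum_iw_{i,s}\big)-H_s\ge\min_ie_{i,s}$. Taking expectations, the worst-case excess is at least
$$\frac{c_j\log M}{4N-2}-\frac12\log2-\log(3N^3),$$
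which implies the claim.

**Upper bound.** We use random binning (Cover, 1975) at $N$ rates. For $i<N$, let $n_i=\lceil M^{i/N}\log M\rceil$ and let $\phi_i:\mathcal Y\to\{1,\dots,n_i\}$ be a uniformly random map. Let $n_N=M$, and let $\phi_N$ be a fixed bijection onto $\{1,\dots,M\}$. Keep $a_y$, $B$ and $g=1$ from Appendix B.3, with $\Lambda^2\ge18d$.

- The prior draws $i$ uniformly, then $\phi_i$, then $u$ uniformly from $\{1,\dots,n_i\}$. It starts at a centre $o$ assigned to $(i,\phi_i,u)$. Distinct centres are more than $4(B+\Lambda)$ apart.
- The readout returns $y$ within distance $\Lambda/3$ of any point $o+a_y$. Elsewhere it returns a fixed value.
- Encoder $i$ draws $\phi_i$ and starts at the centre for $(i,\phi_i,\phi_i(y))$. It runs (1) with constant drift $a_y$, conditioned on the accumulated noise always having norm less than $\Lambda/3$.

By Kolmogorov's maximal inequality, the conditioning event has probability at least $1/2$.

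Given $\mu$, rank $\mathcal Y$ by decreasing probability. For each centre $(i,\phi_i,u)$, let $\hat y$ be the best-ranked element of $\phi_i^{-1}(u)$, or any element of $\mathcal Y$ if this set is empty. Choose a Lipschitz drift equal to $a_{\hat y}$ within distance $B+\Lambda$ of that centre. Whenever $\hat y=y$, encoder $i$ has weight $w_i\ge1/(2Nn_i)$. This always occurs for $i=N$.

Suppose $y$ has rank $k$, and let $i\ge1$ be the least index with $k\le M^{i/N}$. Then $n_i\le2kM^{1/N}\log M$. By a union bound, encoder $i$ has $\hat y\ne y$ with probability at most $1/\log M$. On that event we use the weight $w_N$ instead. The loss at $y$ is therefore at most
$$\log(2N^2)+\log n_i+1\le\log k+\frac{\log M}N+2\log N+\log\log M+3 .$$
Since $k\le1/\mu(y)$, we have $\mathbb E_\mu\log k\le H(\mu)$, which completes the proof. ∎
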